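\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Generalized Logarithmic Sobolev Inequality]{Generalized Logarithmic Sobolev Inequality by a Maximum Principle on Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caillet and Coudreuse used the JKO scheme to derive a generalized logarithmic Sobolev inequality for a log-concave measure $e^{-V}$ from a pointwise condition on moduli of convexity and monotonicity of $V$. We give a short, self-contained proof of their theorem. A maximum principle on a segment shows that their condition provides $V$ with an explicit convex modulus of convexity, and the Pr\'ekopa--Leindler argument of Bobkov and Ledoux then applies. The modulus of convexity has to be oriented as in their proof rather than as in their definition. This makes no difference for an even modulus, and an example shows that it is necessary in general.
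\end{abstract}

\maketitle

\section{Introduction}

Given a probability measure $\eta$ on $\Omega\subset\R^d$ and a function $G:\R^d\to[0,+\infty)$, the generalized logarithmic Sobolev inequality is the bound
\begin{equation}\label{eq:LSI}
\int_\Omega g\log g\dd\eta\le\int_\Omega G(\nabla\log g)\,g\dd\eta
\end{equation}
on the entropy of regular probability densities $g$ with respect to $\eta$. When $\eta=e^{-V}$ with $V$ convex, one expects to read an admissible $G$ from the amount of convexity of $V$. Caillet and Coudreuse \cite{CC} obtained a criterion of this kind which combines two moduli of $V$, neither of them assumed convex. Their proof follows the entropy and a generalized Fisher information along the JKO scheme.

We show that the criterion has a pointwise explanation: it forces the Legendre transform $G^*$ to be a modulus of convexity of $V$. This is a statement about the restriction of $V$ to a segment, and it is proved by looking at a point where it comes closest to failing. Once it is known, \eqref{eq:LSI} follows from a classical argument. The proof needs no flow and no optimal transport.

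\subsection{Statement of the Main Result}

Throughout, $f^*(w)=\sup_p\{p\cdot w-f(p)\}$, and the data are as follows.
\begin{itemize}
\item The cost $h\in C^1(\R^d)$ is radial, strictly convex and superlinear.
\item The function $H:\R^d\to\R$ is radial, convex, and $C^1$ away from the origin.
\item The function $L:\R^d\to\R$ is convex and superlinear, and $h(0)=H(0)=L(0)=0$.
\item The set $\Omega\subset\R^d$ is open and convex, bounded or not.
\item The potential $V\in C^1(\Omega)$ is convex, and $\eta=e^{-V}\dd x$ is a probability measure on $\Omega$.
\end{itemize}
The Bregman divergence of $V$ is
\[
D(y,x):=V(y)-V(x)-\nabla V(x)\cdot(y-x)\ge0 .
\]
We call $\sigma,\omega:\R^d\to[0,+\infty)$ a \emph{modulus of convexity} and a \emph{modulus of monotonicity} of $V$ if, respectively,
\begin{equation}\label{eq:moduli}
D(y,x)\ge\sigma(x-y),\qquad(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\omega(x-y)
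\end{equation}
for all $x,y\in\Omega$. The following is \cite[Theorem 1.1]{CC}, with the orientation of $\sigma$ discussed in Section~\ref{sec:sign}.

\begin{theorem}\label{thm:main}
Let $\sigma,\omega$ satisfy \eqref{eq:moduli}, and suppose that for every $z\ne0$
\begin{equation}\label{eq:hyp}
L(z)+L^*(\nabla h^*(z))\le\sigma(\nabla h^*(z))+\alpha(z)\,\omega(\nabla h^*(z)),
\qquad\alpha(z):=\frac{|\nabla H(z)|}{|\nabla h^*(z)|}.
\end{equation}
Then \eqref{eq:LSI} holds with $G:=H+L$ for every locally Lipschitz $g:\Omega\to(0,+\infty)$ such that $\int_\Omega g\dd\eta=1$.
\end{theorem}

\subsection{A Remark on the sign convention and on regularity}\label{sec:sign}

In \cite[Definition 2.8]{CC} the argument of $\sigma$ is reversed: the requirement printed there is
\begin{equation}\label{eq:printed}
D(y,x)\ge\sigma(y-x).
\end{equation}
It is nevertheless \eqref{eq:moduli} that enters the proof, since the term $\sigma(\mathrm{id}-T)$ in \cite[Proposition 3.1]{CC} serves as a lower bound for $D(T(x),x)$.

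Theorem~\ref{thm:main} also settles what happens under \eqref{eq:printed}. In that case $\sigma(-\,\cdot)$, $\omega(-\,\cdot)$ and $L(-\,\cdot)$ satisfy \eqref{eq:moduli} and \eqref{eq:hyp}, because $\nabla h^*$ is odd and $\alpha$ is even. We thus obtain \eqref{eq:LSI} with $G(-\nabla\log g)$ in place of $G(\nabla\log g)$. In particular, the statement printed in \cite{CC} holds word for word as soon as $\sigma$ or $L$ is even. Without any symmetry it can fail, as we show in Appendix~\ref{app:sign}, so the sign does have to be corrected.

The assumption $V\in W^{1,\infty}(\Omega)$ of \cite{CC} is not needed. The densities considered there, for which $\nabla\log g\in W^{1,\infty}(\Omega)$, are locally Lipschitz. Taking $\Omega$ open costs nothing, as the boundary of a convex set is negligible.

\subsection{Comparison with the Literature}

For quadratic $G$, inequality \eqref{eq:LSI} is due to Gross \cite{Gross} in the Gaussian case and to Bakry and \'Emery \cite{BE} for strongly convex potentials. Bobkov and Ledoux \cite{BL}, adapting an argument of Maurey, deduced it from the Pr\'ekopa--Leindler inequality by letting one of the weights tend to zero, and treated moduli of power type in the same way. Gentil \cite{Gentil} extended their method to a large class of strictly convex superlinear potentials. Cordero-Erausquin, Gangbo and Houdr\'e \cite{CGH} used optimal transport to pass from a modulus of convexity given by a convex cost to \eqref{eq:LSI}; see also Barthe and Kolesnikov \cite{BK}. Our Proposition~\ref{prop:LSI} is a version of these results, and its proof is the argument of \cite{BL,Gentil}, carried out on a compact set.

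Our contribution is Proposition~\ref{prop:modulus}, which places the criterion \eqref{eq:hyp} within reach of that argument. It was suggested in \cite{CC} that the criterion might go beyond what convex moduli can give. Corollary~\ref{cor:best} shows that it does not.

\subsection{The proof by the JKO scheme}

The only earlier proof of Theorem~\ref{thm:main} that we know is that of \cite{CC}, and we summarize it for comparison. On a bounded domain, one constructs the JKO iterates for the cost $h$ and establishes their positivity, Lipschitz regularity and optimality conditions. Displacement convexity bounds the entropy lost in one step, and the five gradients inequality bounds the Fisher information lost in one step. Condition \eqref{eq:hyp} makes the sum of the two estimates telescope. It remains to prove that the scheme is stable, that the iterates converge to $\eta$, and that their Fisher information tends to zero.

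We keep from this proof the idea that \eqref{eq:hyp} pays for one step of size $\nabla h^*(z)$, but we let a point take the step instead of a measure. The two dissipation estimates are replaced by Young's inequality and an algebraic identity for $D$. The iteration and its convergence are replaced by the choice of a maximum point on a segment.

\section{Preliminaries}

\subsection{Radial convex functions}

Write $h=k(|\cdot|)$. Then $k'$ is an increasing homeomorphism of $[0,+\infty)$; call $r$ its inverse. For $s>0$ and $|e|=1$ we have
\[
\nabla h^*(se)=r(s)e,\qquad\nabla H(se)=b(s)e,
\]
where $b\ge0$ is continuous and non-decreasing. Hence $\nabla H(z)=\alpha(z)\nabla h^*(z)$ for $z\neq0$. Set $\kappa:=b(0^+)$, so that $H\ge\kappa|\cdot|$. Since $r+b$ maps $(0,+\infty)$ onto $(\kappa,+\infty)$,
\begin{equation}\label{eq:onto}
|w|>\kappa\quad\Longrightarrow\quad w=\nabla H(z)+\nabla h^*(z)\ \text{ for some }z\ne0 .
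\end{equation}
As $L$ and $G=H+L$ are superlinear, the convex functions $L^*$ and $G^*$ are finite, hence continuous.

\subsection{The Bregman divergence}

Expanding the definition of $D$ gives, for $x,y,m\in\Omega$, the three-point identity of Chen and Teboulle \cite{CT}:
\begin{equation}\label{eq:three}
D(y,x)=D(y,m)+D(m,x)+(\nabla V(x)-\nabla V(m))\cdot(m-y).
\end{equation}

\subsection{The Pr\'ekopa--Leindler inequality}

We use the following classical result \cite{Leindler,Prekopa}. Its textbook proof (see \cite{Gardner}) is recalled only for completeness.

\begin{theorem}[Pr\'ekopa--Leindler]\label{thm:PL}
Let $0<t<1$, and let $f_0,f_1,f:\R^d\to[0,+\infty)$ be bounded Borel functions with compact support. If $f((1-t)x+ty)\ge f_0(x)^{1-t}f_1(y)^t$ for all $x,y$, then $\int f\ge(\int f_0)^{1-t}(\int f_1)^t$.
\end{theorem}

\begin{proof}
For non-empty compact sets $A,B\subset\R$, the set $A+B$ contains $A+\min B$ and $\max A+B$, which share a single point. So $|A+B|\ge|A|+|B|$. If $d=1$, we may normalize $\sup f_0=\sup f_1=1$. For $0<s<1$ the set $\{f>s\}$ contains $(1-t)\{f_0>s\}+t\{f_1>s\}$, so by inner regularity its measure is at least $(1-t)|\{f_0>s\}|+t|\{f_1>s\}|$. Integrate in $s$ and use the arithmetic--geometric mean inequality. If $d>1$, the one-dimensional case shows that integrating out the last variable preserves the hypothesis, and we conclude by induction.
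\end{proof}

\section{Proof of Theorem \ref{thm:main}}

The proof has two parts.
\begin{enumerate}
\item We deduce from \eqref{eq:hyp} that $G^*$ is a modulus of convexity of $V$.
\item We insert this bound into the Pr\'ekopa--Leindler inequality and let $t\to0$.
\end{enumerate}

\subsection{The maximum principle}

\begin{proposition}[A convex modulus]\label{prop:modulus}
Under the hypotheses of Theorem~\ref{thm:main}, we have $L\ge0$ and
\begin{equation}\label{eq:key}
D(y,x)\ge G^*(x-y)\qquad\text{for all }x,y\in\Omega.
\end{equation}
\end{proposition}

\begin{proof}
Fix $x,y\in\Omega$. For $z\ne0$ we abbreviate $v=\nabla h^*(z)$ and $a=\nabla H(z)=\alpha(z)v$.

As $z\to0$, we have $v\to0$ and $|a|\to\kappa$, so by \eqref{eq:hyp} and \eqref{eq:moduli}
\[
L(z)+L^*(v)\le D(y,y+v)+|a|\,|\nabla V(y+v)-\nabla V(y)|\longrightarrow0 .
\]
Thus $L^*(0)\le0$, which means that $L\ge0$.

Now let $z\ne0$ be such that $y+a+v\in\Omega$. The concave function $p\mapsto p\cdot a-H(p)$ is maximal at $p=z$, and $p\cdot v-L(p)\le L^*(v)$ for every $p$. Therefore
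\[
G^*(a+v)\le z\cdot a-H(z)+L^*(v)\le G^*(a)+L(z)+L^*(v).
\]
On the other hand, $m=y+a$ lies between $y$ and $y+a+v$, and $m-y=\alpha(z)v$. So \eqref{eq:three} and \eqref{eq:moduli} give
\[
D(y,y+a+v)\ge D(y,y+a)+\sigma(v)+\alpha(z)\,\omega(v).
\]
Subtracting and using \eqref{eq:hyp}, we see that $\Phi(w):=G^*(w)-D(y,y+w)$ satisfies
\begin{equation}\label{eq:step}
\Phi(a+v)\le\Phi(a).
\end{equation}

Among the points where the continuous function $\Phi$ attains its maximum on the segment $[0,x-y]$, let $w$ be the closest to $0$. If $|w|>\kappa$, then \eqref{eq:onto} gives $w=a+v$ for some $z\ne0$. The point $a$ lies on the segment, is strictly closer to $0$ than $w$, and is a maximum point by \eqref{eq:step}, which is a contradiction. Hence $|w|\le\kappa$. Then $p\cdot w\le H(p)\le G(p)$ for every $p$, and so
\[
\Phi(x-y)\le\Phi(w)\le G^*(w)\le0 .\qedhere
\]
\end{proof}

\subsection{From the modulus to the entropy}

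\begin{proposition}[after Bobkov and Ledoux]\label{prop:LSI}
Let $G:\R^d\to[0,+\infty)$ be any continuous function satisfying \eqref{eq:key}. Then \eqref{eq:LSI} holds for every locally Lipschitz $g>0$ with $\int_\Omega g\dd\eta=1$.
\end{proposition}

\begin{proof}
Let $K\subset\Omega$ be compact and convex with non-empty interior, and let $u$ be $C^1$ near $K$. For $x,y\in K$ and $0<t<1$, put $m=(1-t)x+ty$. By $D\ge0$ and \eqref{eq:key},
\begin{align*}
(1-t)V(x)+tV(y)-V(m)&=(1-t)D(x,m)+tD(y,m)\\
&\ge t\,\nabla u(m)\cdot(m-y)-t\,G(\nabla u(m)).
\end{align*}
Since $x-m=t(m-y)+t^2(x-y)$ and $\nabla u$ is uniformly continuous on $K$, we also have
\[
u(x)\le u(m)+t\,\nabla u(m)\cdot(m-y)+t\varepsilon(t),
\]
where $\varepsilon(t)$ does not depend on $x,y$ and tends to $0$ with $t$. Together, these give
\[
(1-t)\Big[\frac{u(x)}{1-t}-V(x)\Big]-tV(y)\le u(m)+t\,G(\nabla u(m))-V(m)+t\varepsilon(t).
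\]
This is the hypothesis of Theorem~\ref{thm:PL} for the functions $e^{u/(1-t)-V}$, $e^{-V}$ and $e^{u+tG(\nabla u)-V+t\varepsilon(t)}$, extended by zero outside $K$. Hence
\[
\Big(\int_Ke^{u/(1-t)}\dd\eta\Big)^{1-t}\eta(K)^t\le e^{t\varepsilon(t)}\int_Ke^{u+tG(\nabla u)}\dd\eta .
\]
At $t=0$ both sides equal $Z_K:=\int_Ke^u\dd\eta$. Comparing their right derivatives there, we get
\begin{equation}\label{eq:local}
\int_Kue^u\dd\eta-Z_K\log\frac{Z_K}{\eta(K)}\le\int_KG(\nabla u)\,e^u\dd\eta .
\end{equation}

Inequality \eqref{eq:local} extends to $u=\log g$, because the mollifications of this function converge uniformly on $K$, with gradients converging boundedly and almost everywhere. Finally, let $K$ run through an increasing sequence with union $\Omega$. Then $Z_K\to1$ and $\eta(K)\to1$. Since $g\log g\ge-1/e$ and $G\ge0$, monotone convergence yields \eqref{eq:LSI}.
\end{proof}

\subsection{End of the proof}

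By Proposition~\ref{prop:modulus}, the continuous function $G=H+L$ is non-negative and satisfies \eqref{eq:key}. Proposition~\ref{prop:LSI} then gives Theorem~\ref{thm:main}.\qed

\section{Applications}

\subsection{Convex moduli from non-convex ones}

The simplified criterion of \cite[Proposition 4.1]{CC} has the following pointwise content.

\begin{corollary}
Let $\sigma,\omega$ satisfy \eqref{eq:moduli}, and let $C\ge0$. If $\nabla h(v)\cdot v\le\sigma(v)+C\omega(v)$ for all $v$, then $w\mapsto(1+C)\,h\big(\frac{w}{1+C}\big)$ is a modulus of convexity of $V$, and \eqref{eq:LSI} holds with $G=(1+C)h^*$.
\end{corollary}

\begin{proof}
Take $L=h^*$ and $H=Ch^*$. Then $\alpha=C$, and $L(z)+L^*(v)=\nabla h(v)\cdot v$ for $v=\nabla h^*(z)$. So \eqref{eq:hyp} holds, and Propositions~\ref{prop:modulus} and~\ref{prop:LSI} apply.
\end{proof}

\subsection{The range of the criterion}

Let $\sigma_V(w)$ be the infimum of $D(y,x)$ over $x,y\in\Omega$ with $x-y=w$, where $\inf\emptyset=+\infty$. This is the largest modulus of convexity of $V$, if infinite values are allowed. Its Legendre transform, which depends only on its convex envelope, does at least as well as every admissible choice of $h,H,L,\sigma,\omega$.

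\begin{corollary}\label{cor:best}
Under the hypotheses of Theorem~\ref{thm:main}, we have $\sigma_V^*\le H+L$, and \eqref{eq:LSI} holds with $G=\sigma_V^*$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:modulus} says that $\sigma_V\ge(H+L)^*$. Since $\sigma_V(0)=0$, it follows that $0\le\sigma_V^*\le H+L$. Thus $\sigma_V^*$ is finite and convex, hence continuous. It satisfies \eqref{eq:key} because $\sigma_V^{**}\le\sigma_V$, so Proposition~\ref{prop:LSI} applies.
\end{proof}

\appendix

\section{Orientation of the modulus of convexity}\label{app:sign}

We show that Theorem~\ref{thm:main} becomes false if the first inequality in \eqref{eq:moduli} is replaced by \eqref{eq:printed}, even for a bounded interval and smooth $V$ and $g$. This example plays no role in the proof.

Let $R>1$, $\Omega=(0,R)$ and $V(x)=x^3/3-R^2x+c_R$. The normalizing constant satisfies
\[
c_R=\log\int_0^Re^{R^2x-x^3/3}\dd x\ge\tfrac23R^3-R^2,
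\]
as one sees by integrating over $(R-1,R)$ only. Take $H=\omega=0$, $h(v)=|v|^3/27$, and
\[
\sigma(v)=\begin{cases}\frac13|v|^3&\text{if }v\ge0,\\[2pt]\frac23|v|^3&\text{if }v<0,\end{cases}
\qquad
L(z)=\begin{cases}|z|^{3/2}&\text{if }z\ge0,\\[2pt]\frac12|z|^{3/2}&\text{if }z<0.\end{cases}
\]
For $x,x+v\in\Omega$ we have $D(x+v,x)=xv^2+v^3/3$ and $x\ge\max(0,-v)$. Hence \eqref{eq:printed} holds.

Next, $L^*(v)$ equals $\frac4{27}|v|^3$ for $v\ge0$ and $\frac{16}{27}|v|^3$ for $v<0$. If $v=(h^*)'(z)$, then $|z|=v^2/9$, so $L(z)\le\frac1{27}|v|^3$. Therefore $L(z)+L^*(v)\le\sigma(v)$, which is \eqref{eq:hyp}.

Finally, let $N_R=\int_0^Re^{-x^3/3}\dd x$ and $g(x)=e^{c_R-R^2x}/N_R$. Then $g\eta$ is the probability measure $N_R^{-1}e^{-x^3/3}\dd x$ on $(0,R)$. Both its mean and $\log N_R$ stay bounded as $R\to+\infty$. Consequently
\[
\int_\Omega g\log g\dd\eta\ge\tfrac23R^3-O(R^2),
\qquad
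\int_\Omega G((\log g)')\,g\dd\eta=L(-R^2)=\tfrac12R^3,
\]
and \eqref{eq:LSI} fails for large $R$.

\end{document}
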